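# How Much Calibration Does a Majority Hierarchy Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Kong and Pei (2026) predict the accuracy of a tree of voting agents from the bias of a leaf, the link fidelity $\gamma$, and a pairwise error correlation. We ask how many agents must be examined jointly before this prediction can be trusted. Call a population *calibrated to order $k$* if every degree-$k$ polynomial in its votes has, within a fixed relative tolerance, the second moment it would have under independence. For an amplifying tree with $N$ leaves and organization exponent $s$, built no deeper than saturation requires, we prove that the order needed is
$$
\Theta\!\left(\frac{\ln\big(1+(1-\gamma)N^{s}\big)}{1-\gamma}\right),
$$
uniformly as $\gamma\to1$. Above this order, the prediction holds for every calibrated population. Below it, some calibrated population has zero sibling correlation at every level and drives the tree to the wrong fixed point. Perfect links therefore need order $N^s$, while links with fixed loss need only order $\log N$. As a by-product, $O((3/2)^L)$-wise independence fools ternary recursive majority of depth $L$, improving the $O(2^L)$ bound given by approximate degree. At zero tolerance our bounds match for each fixed $\gamma<1$, but leave a quadratic gap at $\gamma=1$.

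## 1. Introduction

A theory of multi-agent scaling is useful when small experiments predict the behavior of a large system. Liu, Kong and Pei (2026) propose such a theory for majority hierarchies. One measures the quality of a single agent, the reliability of a message, and the correlation $\rho$ between the errors of two siblings. These numbers give a per-layer gain and an organization exponent $s$, with weak signal growing like $N^s$.

The step from a measured correlation to a prediction uses a particular model of dependence. For a star, the model matters little when correlations vanish, because Chebyshev's inequality already controls the vote total. A hierarchy composes many nonlinear gates, and its output can respond to dependence that no pair of agents displays. We determine how far calibration must go to exclude this.

**A sharp calibration order.** The answer depends on two scales. With perfect links, the root is sensitive to interactions among about $N^s$ leaves, so the organization exponent is also the exponent of the calibration requirement. Lossy links damp interactions among more than about $1/(1-\gamma)$ leaves. We prove matching upper and lower bounds through the whole crossover between these scales.

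**Communication loss as protection.** In the original theory, lowering $\gamma$ can only hurt. Once dependence is uncertain, it has a benefit. Flipping each message with probability of order $1/\log N$ costs a constant factor in gain, and lowers the calibration order from a power of $N$ to $\log^2N$.

**Methods.** The upper bound starts from a decomposition of Forbes and Kelley (2018), who used it to show that bounded independence plus noise fools branching programs. We apply it at a sequence of scales, which removes both the need for noise and a logarithmic factor. The lower bound multiplies together perturbations that majority detects and low-degree statistics do not.

**Organization.** Section 2 defines the model and the calibration order. Section 3 works through three agents. Section 4 states the main results, and Section 5 derives two design remedies. Section 6 discusses earlier work and limitations. The appendices contain the complete proofs.

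## 2. Framework and Calibration Order

### 2.1 Trees and their predicted bias

Fix an odd fan-in $b\ge3$ and a full tree with $N=b^L$ leaves. Leaf $i$ has signed correctness $x_i\in\{-1,+1\}$. Each link independently flips its vote with probability $(1-\gamma)/2$, and each internal node takes a majority. For a joint law $Q$ of the leaves, $\mathrm{Bias}(Q)$ denotes the expected signed correctness of the root.

Let $P$ be the law of independent leaves with mean $\mu$. Let $f_b(u)$ be the mean of the majority of $b$ independent votes with mean $u$. Put
$$
T(u)=f_b(\gamma u),\qquad \alpha_0=f_b'(0),\qquad \alpha=\gamma\alpha_0,\qquad s=\log_b\alpha,\qquad \mu_j=T^j(\mu).
$$
The prediction of Liu, Kong and Pei at measured correlation $\rho=0$ is $\mathrm{Bias}(P)=\mu_L$.

We use the following facts from their paper. First, $f_b'(u)=\alpha_0(1-u^2)^{(b-1)/2}$. Hence $T$ is odd, increasing, $\alpha$-Lipschitz and strictly concave on $[0,1]$, and $\mu_j\le\mu\alpha^j$. Second, if $\alpha>1$, then $T$ has a unique positive fixed point $\mu^\star$. Also $3/2\le\alpha_0<\sqrt b$, since $\alpha_0$ is the mean absolute value of a sum of $b$ fair signs.

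**Standing assumptions.** Fix $\gamma_0\in(1/\alpha_0,1]$ and $\Lambda\ge1$. Throughout,
$$
\gamma_0\le\gamma\le1,\qquad 0\le\mu\le\tfrac12,\qquad \mu\alpha^L\le\Lambda. \tag{1}
$$
The first condition makes the tree amplifying. The last allows the whole growth range and any fixed number of further layers, so it covers trees built to reach saturation.

Constants $c,C>0$, including those hidden in $\asymp$, depend only on $b,\gamma_0,\Lambda$ unless stated otherwise. Unmarked expectations and $L^p$ norms refer to $P$.

### 2.2 What a calibration certifies

**Definition 1 (Calibration to order $k$).** Let $k\ge0$ and $\delta\in[0,1]$. A law $Q$ is *$(k,\delta)$-calibrated* if every real polynomial $H$ of degree at most $k$ satisfies
$$
\big|\mathbb E_QH^2-\mathbb EH^2\big|\le\delta\,\mathbb EH^2 .
$$

Order one is pairwise calibration: it controls the means and the covariance matrix. For example, if every leaf has mean $\mu$, it forces the average pairwise correlation to be at most $\delta/(N-1)$.

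At $\delta=0$ and integer $k$, the definition says that any $2k$ leaves are independent with mean $\mu$. This is the usual notion of $2k$-wise independence.

### 2.3 Two scales

Write
$$
\eta=1-\gamma,\qquad \ell=\min\{1/\eta,\ N^s\},\qquad K=\frac{\ln(1+\eta N^s)}{\eta},
$$
with $\ell=K=N^s$ when $\eta=0$. The scale $\ell$ is the size of the interactions that pass through the tree without strong damping. The scale $K$ will turn out to be the calibration order.

## 3. Warm-up: Three Uncorrelated Agents

Take $b=3$. Majority is the polynomial $(y_1+y_2+y_3-y_1y_2y_3)/2$. Give each bottom triple, independently, the following density relative to $P$:
$$
1+\prod_{i=1}^3\frac{x_i-\mu}{1+\mu}.
$$
Every leaf has mean $\mu$, and every two leaves are independent. Yet the first layer has bias
$$
T(\mu)-\tfrac12\gamma^3(1-\mu)^3 .
$$
For $\mu=0.05$ and $\gamma=1$, this is about $-0.35$, against a predicted $+0.07$. The remaining layers amplify the wrong answer.

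A test of triples would expose this population. The next section determines how well the same effect can be hidden.

## 4. Core Results: A Threshold for Calibration

### 4.1 Order $K$ is sufficient

**Theorem 2 (Calibrated populations follow the recursion).** Assume (1). Every $(k,\delta)$-calibrated law $Q$ satisfies
$$
\big|\mathrm{Bias}(Q)-\mu_L\big|\le\delta+\exp\!\Big(\frac{CK-ck}{\ell}\Big).
$$

**Proof sketch.** Calibration controls the low-degree part of the root's response. The high-degree part is small under $P$, and we must show that it is small under $Q$. Evaluating the tree from left to right bounds it by small low-degree polynomials and by the high-degree parts of subtrees. Descending four layers halves the available degree, while the degree that a subtree needs falls by more than a factor of four. The errors are therefore summable. See Appendices A and B. $\square$

### 4.2 Order $K$ is necessary

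**Theorem 3 (Hidden dependence reverses the hierarchy).** Assume (1) and fix $\delta\in(0,1)$. There are $c>0$ and $L_0$, which may also depend on $\delta$, with the following property. For $L\ge L_0$ there are laws $Q$ and $Q'$ such that:

1. $Q$ is $(k,\delta)$-calibrated for every $k\le cK$.
2. $Q'$ is exactly $k$-wise independent for every $k\le cK/\sqrt\ell$.
3. Under either law, each leaf has mean $\mu$, and any two siblings at any level send independent votes.
4. Under either law, the root bias is at most $-(1-\delta)\mu^\star$.

**Proof sketch.** Choose a subtree whose gain is about $\ell$. Resampling a $1/\ell$ fraction of its leaves changes its response substantially, but barely changes polynomials of degree much less than $\ell$. This gives a bounded perturbation that is hard to detect. We multiply about $K/\ell$ such perturbations on disjoint subtrees. The resulting shift in bias is exponentially small in $K/\ell$, and there are enough layers above it to amplify that shift. See Appendix C. $\square$

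### 4.3 The calibration phase diagram

**Corollary 4 (Sharp calibration order).** Fix $0<\delta<\mu^\star(\gamma_0)/3$. Let $k_\delta$ be the least $k$ such that every $(k,\delta)$-calibrated law has root bias within $2\delta$ of $\mu_L$. For large $L$, we have $k_\delta\asymp K$, with constants that may also depend on $\delta$.

**Proof.** Theorem 2 gives the upper bound, since $K\ge c\ell$ (Lemma 7). Theorem 3 gives the lower bound, since $\mu_L\ge0$ and $(1-\delta)\mu^\star>2\delta$. $\square$

| Link loss | Order needed at fixed tolerance | Order needed at zero tolerance |
|---|---|---|
| $\eta>0$ fixed | $\Theta(\log N)$ | $\Theta(\log N)$ |
| $\eta=1/L$ | $\Theta(\log^2N)$ | between $\log^{3/2}N$ and $\log^2N$ |
| $\eta=0$ | $\Theta(N^s)$ | between $N^{s/2}$ and $N^s$ |

The last column refers to a fixed small prediction error.

**Corollary 5 (Bounded independence fools recursive majority).** Depth-$L$ recursive majority on unbiased bits is fooled within $\varepsilon$ by every $O(\alpha_0^L\ln(2/\varepsilon))$-wise independent law.

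**Proof.** Take $\gamma=1$ and $\mu=\delta=0$ in Theorem 2. $\square$

For $b=3$ and fixed $\varepsilon$, this is $O((3/2)^L)=O(N^{0.37})$.

## 5. Design Diagnostics

### 5.1 Add a little noise

Suppose the links are perfect, and deliberately flip each message with probability $1/(2L)$. The small-signal gain is multiplied by $(1-1/L)^L\ge1/4$ for $L\ge2$. By Corollary 4, the calibration order falls from $\Theta(\alpha_0^L)$ to $\Theta(L^2)$. The limiting organization exponent is unchanged, and so is its comparison with the single-agent scaling exponent.

### 5.2 Randomize the seating

The laws in Theorem 3 are aligned with the tree. Sometimes the designer can remove this alignment.

**Proposition 6 (Random seating).** Let $Q$ be $(1,\delta)$-calibrated. Assign its votes to the leaves by an independent uniform permutation. Then the root bias is within $8N^{-(1-2s)/3}$ of $\mu_L$.

The proof is in Appendix D.

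**Design takeaway.** Pairwise calibration suffices when votes can be routed at random after they are produced. When routes are fixed, it does not suffice, and link noise is a cheap way to reduce the order required.

## 6. Discussion and Limitations

**Relationship to prior results.** The recursion, the exponent $s$ and the proposal to calibrate pairwise correlation are due to Liu, Kong and Pei (2026). Recent analyses of correlated AI committees, such as Aksu (2026) and Li and Hai (2026), study flat votes under specified models of dependence. Here the joint law is arbitrary subject to calibration.

Benjamini, Gurel-Gurevich and Peled (2012) systematically studied how much independence a Boolean function needs. For a flat majority, the answer at fixed error is a constant; see also Diakonikolas et al. (2010). For ternary recursive majority, the best earlier upper bound we know is $O(2^L)$. It follows from the quantum algorithm of Reichardt and Špalek (2012) and the polynomial method of Beals et al. (2001). Corollary 5 lowers the base to $3/2$.

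The principle that noise strengthens bounded independence comes from Haramaty, Lee and Viola (2018) and Forbes and Kelley (2018). For unbiased leaves and fixed $\gamma<1$, the $O(\log N)$ upper bound already follows from the latter's argument, and Lemma 10 is a block version of their decomposition. The new parts are the upper bound without noise, the crossover, and the matching lower bound.

The noise sensitivity of recursive majority, which underlies Lemma 8, was studied by Benjamini, Kalai and Schramm (1999) and Mossel and O'Donnell (2003). The second half of Lemma 12 combines known ideas. These are the duality between $L^1$ approximation and resilience (Dachman-Soled et al., 2015), Markov's inequality in the noise parameter (Filmus et al., 2016), and lower bounds on $L^1$ degree from noise sensitivity (Diakonikolas et al., 2021).

**What the results do not settle.** We have not determined the order of exact independence needed with perfect links. It lies between $N^{s/2}$ and $N^s$. By Theorem 3, any improvement of the upper bound must fail at every fixed positive tolerance.

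Our reference law has $\rho=0$, and (1) excludes trees far deeper than saturation requires. The bad populations are worst-case constructions. We do not claim that deployed agents behave like them.

## 7. Conclusion

Zero pairwise correlation, even at every level, does not determine whether a majority hierarchy amplifies the right answer or the wrong one. The calibration order that does determine it is $\ln(1+(1-\gamma)N^s)/(1-\gamma)$, up to constants. This is polynomial in the number of agents for perfect links and logarithmic for links with fixed loss.

## Proof Roadmap

- Appendix A locates the Fourier spectrum of the tree.
- Appendix B proves Theorem 2.
- Appendix C proves Theorem 3.
- Appendix D proves Proposition 6.

## Appendix A. The Spectrum of a Noisy Majority Tree

### A.1 Notation and scales

Expand functions in the $P$-orthonormal basis $\chi_S=\prod_{i\in S}(x_i-\mu)/\sqrt{1-\mu^2}$. Write $f_{\le n}$ and $f_{>n}$ for the parts of degree at most $n$ and greater than $n$, where $n$ may be real. Define
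$$
W_z(f)=\sum_S z^{|S|}\widehat f(S)^2 .
$$
This is multiplicative over functions of disjoint sets of variables. For $z\ge1$, it satisfies $\|f_{>n}\|_2^2\le z^{-n}W_z(f)$.

Let $X_v(x)\in[-\gamma,\gamma]$ be the conditional mean, given the leaves, of the vote *received* from node $v$. We attach an extra link above the root so that this is defined there too. Write $X_j$ for this function at height $j$.

If $M$ is the multilinear extension of majority, then $X_v=\gamma M(X_{v_1},\dots,X_{v_b})$, where $v_1,\dots,v_b$ are the children of $v$. Moreover,
$$
u_j:=\mathbb EX_j=\gamma\mu_j,\qquad \mathrm{Bias}(Q)=\mathbb E_QX_L/\gamma .
$$

**Lemma 7 (Comparison of scales).** Let $i_*$ be the largest $i\le L$ with $\eta\alpha_0^i\le1$, and let $h_*=L-i_*+1$. Then $\ell\asymp\alpha_0^{i_*}$ and $K\asymp\ell h_*$.

**Proof.** We have $\eta i_*\le\eta\alpha_0^{i_*}\le1$, so $\gamma^{i_*}\asymp1$ and $\alpha^{i_*}\asymp\alpha_0^{i_*}$.

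If $i_*=L$, then $\eta\alpha^L\le1$, so $K\asymp\ell=\alpha^L$.

If $i_*<L$, then $\alpha_0^{i_*}\asymp1/\eta$ and $\eta\alpha^L\asymp\alpha^{L-i_*}$. Both claims follow from $1<\gamma_0\alpha_0\le\alpha\le\alpha_0$. $\square$

### A.2 Locating the spectrum

**Lemma 8 (Spectral scale).** There are constants $c_1,c_2,a_0\in(0,1]$ such that the following hold for every $i\le L$.

(a) Put $z_i=\gamma^{-2}\exp(c_1\alpha_0^{-i})$. Then $W_{z_i}\big((1\pm X_j)/2\big)\le1$ for all $j\le i$.

(b) Suppose that $\mu\alpha^i\le1/2$, and that either $i=0$ or $\eta\alpha_0^i\le c_2$. Then some $\lambda\in[1-\alpha_0^{-i},1]$ satisfies $W_1(X_i)-W_\lambda(X_i)\ge2a_0$.

**Proof.** Let $\widehat M_u(A)$ be the Fourier coefficients of majority under independent votes of mean $u\in[0,1)$. Set
$$
\varphi_u(y)=\frac{\sum_{A\ne\emptyset}\widehat M_u(A)^2y^{|A|}}{1-f_b(u)^2},\qquad
V_j(z)=\frac{W_z(X_j)-u_j^2}{1-u_j^2},\qquad
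\theta_j=\frac{\gamma^2(1-\mu_j^2)}{1-u_j^2}\le\gamma^2 .
$$
Expand $M$ in the centered variables $X_{v_c}-u_j$, which depend on disjoint sets of leaves. This gives
$$
V_0=\theta_0z,\qquad V_{j+1}=\theta_{j+1}\varphi_{u_j}(V_j). \tag{2}
$$

*A slope estimate.* By Parseval, $\varphi_u$ is the generating function of a random variable in $\{1,\dots,b\}$. So $\psi_u(y)=\ln\varphi_u(e^y)$ has $\psi_u(0)=0$, $1\le\psi_u'\le b$ and $0\le\psi_u''\le b^2$.

The mean $\psi_u'(0)$ is a rational function of $u$ with values in $[1,b]$ on $[0,1)$, so its logarithm is Lipschitz there. At $u=0$ it is the total influence of majority, which is $\alpha_0$. Therefore
$$
\big|\ln(\psi_u'(y)/\alpha_0)\big|\le C(u+|y|). \tag{3}
$$
Also $\sum_{j\le L}u_j\le\sum_{j\le L}\mu\alpha^j\le C$, by (1).

*Stability.* Consider a sequence $y_{j+1}=\psi_{u_j}(y_j)+\xi_{j+1}$ with $|y_0|,|\xi_j|\le c_1\alpha_0^{-i}$. We claim that, if $c_1$ is small enough,
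$$
|y_j|\le\tfrac12\alpha_0^{j-i}\quad(j\le i),\qquad \prod_{j<i}\psi_{u_j}'(y_j)\ge c\,\alpha_0^i. \tag{4}
$$
Suppose the first bound holds before step $j$. Then $\sum_{l<j}(u_l+|y_l|)\le C$. By (3), a product of slopes at $m$ distinct steps $l<j$, each taken at a point between $0$ and $y_l$, is within a constant factor $C'$ of $\alpha_0^m$. Unrolling the recursion with the mean value theorem gives
$$
|y_j|\le C'c_1\alpha_0^{-i}\sum_{m=0}^j\alpha_0^m\le3C'c_1\alpha_0^{j-i}.
$$
Taking $c_1=1/(6C')$ closes the induction. The same product estimate gives the second bound in (4).

*Part (a).* At $z=z_i$, recursion (2) shows that $\ln V_j$ is at most the sequence with $y_0=c_1\alpha_0^{-i}$ and $\xi_j=0$. Thus $V_j\le e^{1/2}<2$, and
$$
W_{z_i}\Big(\frac{1\pm X_j}{2}\Big)\le\frac{(1+u_j)^2+2(1-u_j^2)}4\le1 .
$$

*Part (b).* Take $\lambda=\exp(-c_1\alpha_0^{-i}/2)$. Since $u_j\le1/2$ for $j\le i$, it suffices to bound $V_i(1)-V_i(\lambda)$ below by a constant. For $i=0$, the difference is $\theta_0(1-\lambda)\ge c$.

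For $i>0$, we have $1-\theta_j=(1-\gamma^2)/(1-u_j^2)\le8\eta/3$. A small $c_2$ therefore ensures $|\ln\theta_j|\le c_1\alpha_0^{-i}/2$. So (4) applies to $y_j=\ln V_j(z)$ for every $z\in[\lambda,1]$. On this interval, $V_i\ge e^{-1/2}$ and $d\ln V_i/d\ln z\ge c\alpha_0^i$. Integrating proves the claim. $\square$

## Appendix B. Sufficiency

### B.1 A norm for calibrated laws

Let $\mathcal Q_k$ be the set of nonnegative measures $Q$ with $\int H^2\,dQ\le\mathbb EH^2$ for all $H$ of degree at most $k$. Define
$$
\|f\|_{(k)}=\sup_{Q\in\mathcal Q_k}\Big(\int f^2\,dQ\Big)^{1/2}.
$$
Variables on which $f$ does not depend have no effect on this norm. Indeed, $\mathcal Q_k$ is preserved by taking marginals and by adjoining independent $P$-distributed leaves.

**Lemma 9 (Properties of the norm).**

1. $\|f\|_2\le\|f\|_{(k)}\le\|f\|_\infty$, with equality on the left if $\deg f\le k$.
2. $\|fg\|_{(k)}\le\|f\|_{(k)}\|g\|_\infty$.
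3. If $H$ and $f$ depend on disjoint variables and $\deg H\le n\le k$, then $\|Hf\|_{(k)}\le\|H\|_2\|f\|_{(k-n)}$.

**Proof.** The first two statements follow from the definition, since $P\in\mathcal Q_k$ and every member of $\mathcal Q_k$ has mass at most one.

For the third, take $Q\in\mathcal Q_k$ and $H\ne0$. Let $G$ be a polynomial of degree at most $k-n$ in the variables of $f$. Then $\int G^2H^2\,dQ\le\|G\|_2^2\|H\|_2^2$. So the marginal of $H^2Q/\|H\|_2^2$ on those variables lies in $\mathcal Q_{k-n}$. $\square$

### B.2 Passing from subtrees to a tree

Put $e_j(n)=\|(X_j)_{>n}\|_{(2n)}$. Lemma 9 gives $e_j(n)\le2$.

**Lemma 10 (Block decomposition).** Let $\Gamma=b2^b$. For $h\ge1$ and $j+h\le L$,
$$
e_{j+h}(n)\le\Gamma^h\Big(e_j(n/2)+z_{j+h}^{-n/2}\Big).
$$

**Proof.** Take a node $v$ of height $j+h$. Call its $r=b^h$ subtrees of height $j$ *blocks*, and let $Y_1,\dots,Y_r$ be their $X$-functions, from left to right.

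Read the votes received from the blocks in order. Whenever $b$ siblings are complete, replace their votes by the vote received from their parent. After $t$ blocks, the state lists the votes from the maximal completed subtrees. There are at most $w=2^{(b-1)h}$ states.

Given the leaves, this process is a Markov chain. Its distribution is a row vector satisfying
$$
\pi_t=\pi_{t-1}(A_t+Y_tA_t'),
$$
where $A_t\pm A_t'$ are fixed stochastic matrices. Each entry of $\pi_t$ is a product of factors $(1\pm X_u)/2$ over disjoint subtrees. By Lemma 8(a), each entry has $W_z\le1$, where $z=z_{j+h}$.

Let $\beta_t$ be the column vector of conditional means of the final vote, given the leaves and the state at time $t$. Then $\beta_0=X_v$, the vector $\beta_r$ is constant, and $\beta_{t-1}=(A_t+Y_tA_t')\beta_t$. All entries of $\beta_t$ and of $A_t'\beta_t$ lie in $[-1,1]$.

Obtain $p_t$ from $\pi_t$ by keeping the Fourier terms with total degree at most $n$ and degree at most $n/2$ in every block. Let $q_t$ be the part of degree greater than $n$ in $p_{t-1}\big(A_t+(Y_t)_{\le n/2}A_t'\big)$. The remaining part of that expression is exactly $p_t$. Telescoping gives
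$$
X_v-p_r\beta_r=\sum_{t=1}^r\Big[q_t\beta_t+(Y_t)_{>n/2}\;p_{t-1}A_t'\beta_t\Big].
$$

Each entry of $q_t$ has degree at most $3n/2$, and it is a partial Fourier sum of an entry of $(\pi_t)_{>n}$. Its $\|\cdot\|_{(2n)}$ norm is therefore at most $z^{-n/2}$.

Each entry of $p_{t-1}$ has degree at most $n$, has $L^2$ norm at most one, and shares no variable with $Y_t$. Lemma 9 now yields
$$
\|X_v-p_r\beta_r\|_{(2n)}\le rw\big(z^{-n/2}+e_j(n/2)\big).
$$

Finally, let $D=X_v-p_r\beta_r$. Since $p_r\beta_r$ has degree at most $n$, we have $(X_v)_{>n}=D-D_{\le n}$. Also $\|D_{\le n}\|_{(2n)}\le\|D\|_2\le\|D\|_{(2n)}$. The lemma follows because $2rw\le\Gamma^h$. $\square$

**Lemma 11 (A bound that needs no noise).** For $i\le L$, we have $e_i(n)\le C\exp(-cn/\alpha_0^i)$.

**Proof.** Put $t=n/\alpha_0^i$. Since $e_i\le2$, we may assume $t\ge b^3$.

Apply Lemma 10 with $h=4$ a total of $m=\lfloor i/4\rfloor$ times. As $\alpha_0^4>4$, we have $(n/2^l)/\alpha_0^{i-4l}\ge2^lt$. Hence
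$$
e_i(n)\le\sum_{l=0}^{m-1}\Gamma^{4(l+1)}e^{-c_12^{l-1}t}+\Gamma^{4m}e_{i-4m}(n/2^m).
$$
The last term vanishes, because $X_{i-4m}$ has degree at most $b^3\le t\le n/2^m$. The sum is at most
$$
e^{-c_1t/2}\sum_{l\ge0}\Gamma^{4(l+1)}e^{-c_1(2^l-1)/2}\le Ce^{-c_1t/2}.\qquad\square
$$

### B.3 Proof of Theorem 2

We first show that
$$
e_L(n)\le C\,\Gamma^{h_*}e^{-cn/\ell}. \tag{5}
$$
If $i_*=L$, this follows from Lemmas 7 and 11. Otherwise, apply Lemma 10 with $j=i_*$ and $h=L-i_*$. Lemma 11 bounds the first term. The second is at most $\gamma^n\le e^{-\eta n}$, and in this case $\eta\asymp1/\ell$.

Now let $Q$ be $(k,\delta)$-calibrated, and put $n=k/2$. The symmetric bilinear form $(H,H')\mapsto\mathbb E_QHH'-\mathbb EHH'$ has operator norm at most $\delta$ on polynomials of degree at most $k$. Taking $H'=1$ gives
$$
\big|\mathbb E_Q(X_L)_{\le n}-\mathbb EX_L\big|\le\delta\|X_L\|_2\le\delta\gamma .
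$$
Moreover, $Q/(1+\delta)\in\mathcal Q_k$, so $\mathbb E_Q|(X_L)_{>n}|\le\sqrt2\,e_L(n)$.

Add these two bounds and divide by $\gamma$. The theorem follows from (5) and $1\le h_*\asymp K/\ell$. $\square$

## Appendix C. Necessity

### C.1 Perturbations that low degrees cannot see

**Lemma 12 (Seed functions).** Suppose $i$ satisfies the hypotheses of Lemma 8(b), and put $a=a_0/3$. There are functions $g,g'$ on the leaves of a height-$i$ subtree that take values in $[-1,1]$, have mean zero, and satisfy $\mathbb E[gX_i]\ge a$ and $\mathbb E[g'X_i]\ge a$. In addition:

1. For every $d\ge0$ and all $H,H'$ of degree at most $d$,
$$
|\mathbb E[gHH']|\le\sqrt{2d/\alpha_0^i}\;\|H\|_2\|H'\|_2 .
$$
2. $g'$ is orthogonal to all polynomials of degree at most $d'=\sqrt{a_0\alpha_0^i/2}$.

**Proof.** Take $\lambda$ from Lemma 8(b). Obtain $x'$ from $x\sim P$ by independently resampling each leaf with probability $1-\lambda$. Let $R_\lambda f(x)=\mathbb E[f(x')\mid x]$, so that $R_\lambda\chi_S=\lambda^{|S|}\chi_S$. Set
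$$
g=\tfrac12(X_i-R_\lambda X_i).
$$
Then $|g|\le1$, $\mathbb Eg=0$, and $\mathbb E[gX_i]\ge a_0$.

If $\deg H\le d$, then $\|H(x)-H(x')\|_2^2\le2(1-\lambda)d\|H\|_2^2$. By exchangeability of $(x,x')$ and Cauchy–Schwarz,
$$
|\mathbb E[gH^2]|=\tfrac12\Big|\mathbb E\big[X_i(x)\big(H(x)^2-H(x')^2\big)\big]\Big|\le\sqrt{2(1-\lambda)d}\;\|H\|_2^2 .
$$
This proves statement 1, because the bilinear form is symmetric.

Now let $\deg H\le d'$. The function $y\mapsto\mathbb E[X_iR_yH]$ is a polynomial of degree at most $d'$, bounded by $\|H\|_1$ on $[0,1]$. Markov's inequality for polynomials bounds its derivative on $[0,1]$ by $2d'^2\|H\|_1$. Thus
$$
|\mathbb E[gH]|\le(1-\lambda)d'^2\|H\|_1\le\tfrac{a_0}2\|H\|_1 .
$$
Consequently,
$$
a_0\le\mathbb E[gX_i]\le\|X_i-H\|_1+\tfrac{a_0}2\big(1+\|X_i-H\|_1\big),
$$
so $\|X_i-H\|_1\ge a$ for every such $H$. Finite-dimensional $L^1$–$L^\infty$ duality now supplies $g'$. $\square$

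### C.2 Proof of Theorem 3

In this subsection, constants may also depend on $\delta$.

**Choice of parameters.** Define
$$
\bar\alpha=\min_{\gamma_0\le\gamma\le1}\frac{T((1-\delta)\mu^\star)}{(1-\delta)\mu^\star}.
$$
The ratio $T(y)/y$ is strictly decreasing in $y$, and $\mu^\star$ is continuous in $\gamma$. Hence $1<\bar\alpha\le\alpha$, and
$$
T^m(y)\ge\min\{(1-\delta)\mu^\star,\ \bar\alpha^my\}\qquad(0\le y\le1). \tag{6}
$$

Put $\kappa=a\gamma_0\alpha_0/b\in(0,1)$. Choose $c_3\in(0,1/2]$ with $\kappa^{c_3}\ge\bar\alpha^{-1/4}$. Then choose an integer $L_0$ with $c_3L_0\ge b$ and $\bar\alpha^{L_0/4}\ge2\Lambda$.

Let $i$ be the largest integer in $[0,L-L_0]$ with $\eta\alpha_0^i\le c_2$, or let $i=0$ if there is none. Then $\mu\alpha^i\le\Lambda\bar\alpha^{-L_0}\le1/2$, so Lemma 12 applies.

Put $h=L-i$. Let $r=b^t$ be the largest power of $b$ not exceeding $c_3h$, and put $j=i+t$. Then
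$$
t\ge1,\qquad r\ge c_3h/b,\qquad L-j\ge h/2 .
$$
The index $i$ differs from $i_*$ by a bounded amount. Lemma 7 therefore gives
$$
\alpha_0^i\asymp\ell,\qquad r\asymp K/\ell. \tag{7}
$$

**The population.** Each height-$j$ subtree consists of $r$ subtrees of height $i$, with leaf vectors $x^1,\dots,x^r$. Give it density $1+G$ relative to $P$, where
$$
G=\sigma\prod_{c=1}^rg(x^c)
$$
and $\sigma$ is a sign chosen below. Different height-$j$ subtrees are independent. This defines $Q$. Using $g'$ in place of $g$ defines $Q'$.

Integrating out any one $x^c$ restores the product law on the other $r-1$ vectors. In particular, every leaf has mean $\mu$. Since $b\ge3$, two siblings below height $j$ always leave out an entire $x^c$, so their votes are independent. Siblings at height at least $j$ are independent by construction. This proves statement 3.

**The root is wrong.** The function $X_j$ is multilinear in the $r$ functions $X_i(x^c)$. By the formula for $f_b'$, the coefficient of $y_1\cdots y_b$ in $M$ is $\pm\alpha_0/b$. So the coefficient of $\prod_cX_i(x^c)$ in $X_j$ has absolute value $(\gamma\alpha_0/b)^{(r-1)/(b-1)}$.

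Every other monomial is orthogonal to $G$, because the seeds have mean zero. We can therefore choose $\sigma$ so that $\mathbb E[GX_j]\le-\kappa^r$. The bias at height $j$ is then at most $\mu_j-\kappa^r$.

Our choices give
$$
\kappa^r\ge\bar\alpha^{-h/4}\ge2\Lambda\bar\alpha^{-h/2}\ge2\Lambda\bar\alpha^{-(L-j)},\qquad \mu_j\le\Lambda\bar\alpha^{-(L-j)} .
$$
So the bias at height $j$ is at most $-\bar\alpha^{-(L-j)}$. Above this height, siblings are mutually independent and the bias follows $T$. Oddness of $T$ and (6) prove statement 4.

**Exact independence of $Q'$.** When $G$ is built from $g'$, each of its Fourier terms has degree greater than $rd'$. Hence any set of at most $rd'$ leaves has its product marginal. By (7), $rd'\asymp K/\sqrt\ell$. This proves statement 2.

**Calibration of $Q$.** Choose $\epsilon\in(0,1/4)$ with $(2\sqrt\epsilon)^{c_3/b}\le\delta/(2b)$. Put $d=\epsilon^2\alpha_0^i/2$, and let $k\le rd/4$. By (7), $rd/4\asymp K$.

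First let $H,H'$ have degree at most $k$ on one height-$j$ subtree. For $J\subseteq\{1,\dots,r\}$, let $H_J$ collect the Fourier terms whose degree in $x^c$ exceeds $d$ exactly when $c\in J$. Only sets with $|J|\le r/4$ occur.

The form $\mathbb E[GH_JH'_{J'}]$ is a tensor product of $r$ bilinear forms, each of norm at most one. At least $r/2$ indices lie outside $J\cup J'$. By Lemma 12, the forms at those indices have norm at most $\epsilon$. Since $\sum_J\|H_J\|_2\le2^{r/2}\|H\|_2$, we obtain
$$
|\mathbb E[GHH']|\le\omega\|H\|_2\|H'\|_2,\qquad \omega=(2\sqrt\epsilon)^r\le\Big(\frac\delta{2b}\Big)^h .
$$

There are at most $b^h$ subtrees of height $j$. The polynomials of degree at most $k$ on the whole tree lie in the tensor product of the corresponding spaces for these subtrees. On that product, the form $\mathbb E_QHH'$ is represented by a tensor product of operators $I+\Delta$ with $\|\Delta\|\le\omega$. Its distance from the identity is at most
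$$
(1+\omega)^{b^h}-1\le e^{\delta/2}-1\le\delta .
$$
This proves statement 1. $\square$

## Appendix D. Random Seating

Let $\Psi(m)$ be the average of $X_L/\gamma$ over leaf vectors with empirical mean $m$. It takes values in $[-1,1]$, and it is nondecreasing because $X_L$ is monotone. Under random seating, the root bias is $\mathbb E_Q\Psi(\bar x)$, where $\bar x$ is the empirical mean. Calibration gives $\mathbb E_Q(\bar x-\mu)^2\le2/N$.

Put $y=(N\alpha^L)^{-1/3}$. The claimed error equals $8y\alpha^L$, so we may assume $y<1/4$. Let $\bar x'$ be the empirical mean of $N$ independent votes with mean $\mu-2y$. Chebyshev's inequality gives
$$
\Pr(\bar x<\bar x')\le\Pr(\bar x<\mu-y)+\Pr(\bar x'>\mu-y)\le\frac3{Ny^2}.
$$
Since $\mathbb E\Psi(\bar x')=T^L(\mu-2y)$ and $T^L$ is $\alpha^L$-Lipschitz,
$$
\mathbb E_Q\Psi(\bar x)\ge\mu_L-2y\alpha^L-\frac6{Ny^2}=\mu_L-8y\alpha^L .
$$
Comparing with mean $\mu+2y$ gives the upper bound. $\square$
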